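\documentclass[3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{$\gamma$-CounterBoost: Tail Optimality among Non-Preemptive Policies that Forget Arrival Times in the Light-Tailed M/G/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Charlet and Van Houdt recently studied a light-tailed (class I) M/G/1 queue with finitely many job types. They proved that $\gamma$-CounterBoost has the smallest response time prefactor among the Contextual CounterBoost policies, and conjectured that it is optimal among all policies that use job types but no arrival times. We show that the answer depends on whether arrival times may be used indirectly.

We consider stationary, non-preemptive, work-conserving policies that know the size of a waiting job only through its type. We call such a policy {\it forgetful} if, given a backlog above $t$, the effect of moving a fixed number of arrival times dies out within time $t$, with a probability that tends to one as $t$ grows. We prove that $\gamma$-CounterBoost is tail optimal among all forgetful policies. These include the Contextual CounterBoost policies, as well as every fixed priority order computed from the whole type sequence, with no bound on context or overtaking. The result holds for an arbitrary set of types, and hence also for known job sizes. On the other hand, whenever there are finitely many types and $\gamma$-CounterBoost differs from FCFS, we give a policy with a strictly smaller asymptotic tail that has no clock and merely counts departures.
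\end{abstract}
\maketitle

\section{Introduction}

In an M/G/1 queue with light-tailed (class I \cite{abate}) job sizes, the response time under First Come First Served (FCFS) satisfies
\[ P[R_{FCFS}>t]\sim c_{FCFS}\,e^{-\gamma t}. \]
No policy has a larger decay rate than $\gamma$ \cite{boxma}, so optimizing the tail means minimizing the {\it prefactor} in front of $e^{-\gamma t}$. The Nudge policy of Grosof et al.\ \cite{nudge} showed that $c_{FCFS}$ is not the minimum. How far one can go below it depends on what the scheduler knows.

\subsection*{Tail Optimality with and without Arrival Times}

When sizes and arrival times are known, the $\gamma$-Boost policy of Yu and Scully \cite{boost} minimizes the prefactor. Harlev, Yu and Scully \cite{gittins} treat unknown and partially known sizes by means of a Gittins policy. Both policies rely on arrival times.

A second line of work gives the scheduler only the types of the jobs and the order in which they arrive \cite{nudgeK,nudgeM,counterboost}. To our knowledge its strongest result is the main theorem of Charlet and Van Houdt \cite{counterboost}. Their $\gamma$-CounterBoost policy ranks the $j$-th arrival by $j-b^*$, where the boost $b^*$ depends on its type. For finitely many types they prove it optimal among the {\it Contextual CounterBoost} (CCB) policies, a class that they credit to Yu and Scully. In a CCB policy the boost of a job may also depend on the types of the $M$ arrivals on either side of it, for a finite $M$. They conjecture that $\gamma$-CounterBoost is optimal among all policies in this information setting, and they leave infinitely many types as future work.

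\subsection*{Challenges beyond Contextual CounterBoost}

The proof in \cite{counterboost} turns a CCB policy into $\gamma$-CounterBoost by finitely many swaps. It needs finitely many contexts, a bound on overtaking, and a formula for the prefactor of the competing policy. A general policy offers none of these, and its prefactor need not even exist.

There is also a question of interpretation. A scheduler without a clock still sees jobs leave, and many departures between two arrivals indicate that these arrivals were far apart. Being unable to read arrival times is therefore not the same as being unable to exploit them.

\subsection*{Forgetful Policies: Making the Conjecture Precise}

We define what it means not to exploit arrival times by an experiment. While the backlog is large, redraw the arrival times of a few consecutive jobs, keeping their order and everything else. A policy is {\it forgetful} if, with high probability, the old and the new schedule have merged before the backlog is worked off (Definition \ref{def:forget}). All policies in this paper are stationary, non-preemptive and work-conserving, and know the size of a waiting job only through its type. Our results are as follows.

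\begin{enumerate}
\item For an arbitrary set of types and every forgetful policy $\pi$,
\[ \liminf_{t\to\infty}e^{\gamma t}P[R_\pi>t]\;\ge\;\lim_{t\to\infty}e^{\gamma t}P[R_{\gamma\text{-CounterBoost}}>t] \]
(Theorem \ref{th:main}). The right-hand side is explicit, and the type of a job may be its exact size. The theorem also gives the optimal forgetful policy when the types carry bounded weights $w\ge1$.

\item Two large families are forgetful (Theorem \ref{th:examples}). The first consists of all fixed priority orders computed from the type sequence. The second consists of all policies that use the type sequence to re-sort the queue after each arrival, with a bounded overtaking distance. Both allow randomization and infinite context. The second contains every CCB policy, so the main theorem of \cite{counterboost} is a special case of ours.

\item The conjecture is false if it is read as a statement about all policies without a clock. In every system with finitely many types in which $\gamma$-CounterBoost differs from FCFS, a policy that counts departures has a strictly smaller asymptotic tail (Theorem \ref{th:counter}).
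\end{enumerate}

\subsection*{Main Technical Contribution}

The key step is the Shift Theorem (Theorem \ref{th:shift}). Write $\sigma=E[e^{\gamma S}]$ for a job size $S$. Roughly, the theorem says that under a forgetful policy, measuring a distant deadline from the next arrival instead of the current one divides the probability of missing it by $\sigma$. This is the exchange rate between time and arrival counters.

From it we derive linear inequalities that the per-type tails of every forgetful policy must obey, and we average them to obtain the lower bound. This last step follows the conservation law approach to index policies \cite{coffman,bertsimas}. Averaging over thresholds is also the idea behind the work integral of \cite{wine}.

\subsection*{Paper Organization}

Section \ref{sec:model} describes the model and bounds the tail of CounterBoost policies from above. Section \ref{sec:forget} introduces forgetful policies. The Shift Theorem is proved in Section \ref{sec:shift} and the optimality theorem in Section \ref{sec:opt}. Section \ref{sec:dep} contains the counterexample, and Section \ref{sec:conc} lists what remains open.

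\section{System Model and CounterBoost Policies}\label{sec:model}

Jobs are indexed by their arrival counter $j\in\mathbb Z$. Job $j$ arrives at time $a_j$, and the gaps $A_j=a_{j+1}-a_j$ are independent and exponential with rate $\lambda<1$. The job has a type $L_j$ in an arbitrary measurable space and a size $S_j>0$. The pairs $(L_j,S_j)$ are i.i.d.\ copies of $(L,S)$, independent of the gaps, with $E[S]=1$. To allow randomization, each job also carries an independent uniform seed. Together these data form the {\it input}.

The distribution of $S$ is of class I. All we use is that there are $\gamma,\eta>0$ with
\[ \sigma:=E[e^{\gamma S}]=1+\gamma/\lambda,\qquad E[e^{(\gamma+\eta)S}]<\infty. \]
Thus $E[e^{-\gamma A_0}]=1/\sigma$. By strict convexity, $\varphi(\theta):=E[e^{\theta(S_0-A_0)}]<1$ for $0<\theta<\gamma$. For a type $\ell$ put
\[ \sigma_\ell=E[e^{\gamma S}\mid L=\ell]\in(1,\infty),\qquad \alpha_\ell=1-1/\sigma_\ell. \]
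In the notation of \cite{counterboost}, $\sigma=\tilde S(-\gamma)$ and $\sigma_\ell=\tilde S_\ell(-\gamma)$. We write $E[Y;H]$ for $E[Y1(H)]$.

Let $Z_j$ be the work found by job $j$, so that $Z_0=\sup_{n\ge0}\sum_{i=1}^n(S_{-i}-A_{-i})$, and let $Z$ have this distribution. Lundberg's inequality and the Cram\'er--Lundberg approximation \cite[Ch.~XIII]{asmussen} state that
\begin{equation}\label{eq:CL}
P[Z>t]\le e^{-\gamma t}\quad(t\in\mathbb R),\qquad \lim_{t\to\infty}e^{\gamma t}P[Z>t]=c_Z>0.
\end{equation}
Suppose a real random variable $Y$ and an event $H$ are jointly independent of $Z$, with $E[e^{\gamma Y}]<\infty$. Conditioning and dominated convergence give
\begin{equation}\label{eq:add}
P[H,\,Z+Y>t]\le e^{-\gamma t}E[e^{\gamma Y};H],\qquad \lim_{t\to\infty}e^{\gamma t}P[Z+Y>t]=c_ZE[e^{\gamma Y}].
\end{equation}

\begin{definition}
A policy is a measurable map from inputs to non-preemptive schedules that are work-conserving (they have the workload process of FCFS), such that:
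\begin{enumerate}
\item[(P1)] the map commutes with translations of time and with shifts of the arrival counter;
\item[(P2)] the set of jobs served before job $j$ is a function of the input with $S_j$ left out.
\end{enumerate}
\end{definition}

Let $R_j$ be the response time of job $j$. By (P1) the law of $(L_j,R_j)$ does not depend on $j$. We write $(L,R)$, or $(L,R_\pi)$, for a pair with this law.

\begin{definition}
Let $b\ge0$ be a measurable function of the type. Write $i\prec j$ if $i-b(L_i)<j-b(L_j)$, or if these values are equal and $i>j$. The CounterBoost policy with boosts $b$ starts the $\prec$-first waiting job whenever the server is free.

A weight is a bounded measurable function $w\ge1$ of the type. Its boosts are
\[ b^w(\ell)=\frac{1}{\log\sigma}\log\left(\frac{w(\ell)\,\sigma_\ell}{\sigma_\ell-1}\right). \]
The weight $w\equiv1$ gives the boosts $b^*$ of $\gamma$-CounterBoost \cite{counterboost}.
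\end{definition}

For a measurable function $f$ from the types to $\{0,1,2,\ldots\}$ define
\[ \Pi(f)=\prod_{i\ge0}E\left[\sigma_L^{1(i<f(L))}\right]. \]
Then $\Pi(f+k)=\sigma^k\Pi(f)$ for integers $k\ge0$, and $\Pi(f)\le\exp E[(\sigma_L-1)f(L)]$.

Given a weight $w$, let $f_u=\lfloor b^w+u\rfloor$ for $0\le u<1$. Since $(x-1)\log(x/(x-1))\le1$ for $x>1$, we have $E[(\sigma_L-1)(b^w(L)+1)]<\infty$. Hence $\Pi(f_u)$ is bounded in $u$. Let $\mu$ be the probability measure on $[0,1)$ with density $\sigma^{1-u}\log\sigma/(\sigma-1)$, and set
\begin{equation}\label{eq:cw}
c(w)=(\sigma-1)\,c_Z\int\Pi(f_u)\,\mu(du),\qquad c^*=c(1).
\end{equation}
The fractional part of $b+u$ runs once through $[0,1)$ as $u$ does. Therefore $\int\sigma^{\lfloor b+u\rfloor}\mu(du)=\sigma^b$ for every real $b$, and
\begin{equation}\label{eq:avg}
\int\alpha_\ell\,\sigma^{f_u(\ell)}\,\mu(du)=w(\ell).
\end{equation}

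We first bound the tail of CounterBoost from above. The first half of the proof is a tagged job argument like those in \cite{boost,counterboost}.

\begin{theorem}\label{th:upper}
For every weight $w$, the CounterBoost policy with boosts $b^w$ satisfies
\[ \limsup_{t\to\infty}e^{\gamma t}E[w(L);R>t]\le c(w). \]
\end{theorem}

\begin{proof}
Write $b=b^w$. A job $i\ge1$ can precede job $0$ only if $b(L_i)\ge i$. Hence $R_0\le Z_0+S_0+D$, where $D=\sum_{i\ge1}S_i1(b(L_i)\ge i)$ has $E[e^{\gamma D}]=\Pi(f_0)<\infty$. By \eqref{eq:add},
\begin{equation}\label{eq:dom}
e^{\gamma t}P[R_0>t\mid L_0]\le\sigma_{L_0}\Pi(f_0).
\end{equation}

Condition on $L_0=\ell$ and let $n=f_0(\ell)=\lfloor b(\ell)\rfloor$. Every job $i<-n$ precedes job $0$. If $Z_{-n}\le a_0-a_{-n}$, then $R_0\le S_{-n}+\dots+S_0+D$. This bound has a finite exponential moment of order $\gamma$, so it exceeds $t$ with probability $o(e^{-\gamma t})$. Otherwise some job $i<-n$ is still present at time $a_0$. The server then starts only predecessors of job $0$ between $a_{-n}$ and the start of job $0$, so
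\[ R_0\le Z_{-n}-(a_0-a_{-n})+\sum_{i\ge-n,\ i\preceq0}S_i. \]
The three terms are independent. By \eqref{eq:add}, $\limsup_te^{\gamma t}P[R_0>t\mid L_0=\ell]\le c_Z\,r(\ell)$, where
\[ r(\ell)=\sigma^{-n}E\Big[\prod_{i\ge-n,\ i\preceq0}\sigma_{L_i}\;\Big|\;L_0=\ell\Big]. \]
By \eqref{eq:dom} and the reverse Fatou lemma, it remains to show that $c_ZE[w(L)r(L)]\le c(w)$.

For $j\ge0$ let $P_j=\prod_{i\ge0,\,i\preceq j}\sigma_{L_i}$. If $j\ge f_0(\ell)$, then $E[P_j\mid L_j=\ell]=\sigma^jr(\ell)$. Fix $u$ and an integer $k\ge1$. The set
\[ I=\{j\ge0:j<f_u(L_j)+k\}=\{j\ge0:j-b(L_j)\le u+k-1\} \]
is an initial segment of the jobs $j\ge0$ in the order $\prec$. So the intervals $(P_j/\sigma_{L_j},P_j]$, $j\in I$, are disjoint subsets of $(0,\prod_{i\in I}\sigma_{L_i}]$. Their lengths are $\alpha_{L_j}P_j$. Adding the lengths, dropping the terms with $j<f_0(L_j)$ and taking expectations gives
\[ E\Big[\alpha_L\,r(L)\sum_{j=f_0(L)}^{f_u(L)+k-1}\sigma^j\Big]\le\sigma^k\Pi(f_u). \]
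Divide by $\sigma^k$ and let $k\to\infty$. By monotone convergence, $E[\alpha_Lr(L)\sigma^{f_u(L)}]\le(\sigma-1)\Pi(f_u)$. Integrating with respect to $\mu$ and using \eqref{eq:avg} completes the proof.
\end{proof}

\section{Forgetful policies: definition and examples}\label{sec:forget}

Fix $m\ge2$. The {\it redrawn input} is obtained by replacing $a_1,\ldots,a_{m-1}$ with $m-1$ independent uniform points in $(a_0,a_m)$, sorted in increasing order. All other arrival times and all types, sizes and seeds are kept. As arrivals are Poisson, the original and the redrawn input are conditionally i.i.d.\ given the data that are kept.

\begin{definition}\label{def:forget}
Apply a policy to both inputs. Let $\Theta_m$ be the infimum of the $x\ge0$ such that the two schedules coincide after time $a_0+x$. The policy is forgetful if for every $m\ge2$
\[ \lim_{t\to\infty}P[\Theta_m>t\mid Z_0>t]=0. \]
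\end{definition}

The definition places no restriction on how a policy is built, and it requires no rate of convergence.

\begin{theorem}\label{th:examples}
The following policies are forgetful. In both cases the orders are arbitrary measurable functions of the entire sequence of types and seeds that commute with shifts of the counter.
\begin{enumerate}
\item[(a)] There is a total order $\prec$ on the jobs, and a free server starts the $\prec$-first waiting job.
\item[(b)] For each $n$ there is a total order $\prec_n$ on the jobs $j\le n$, and a free server starts the $\prec_n$-first waiting job when $n$ is the latest arrival. Moreover, there is an integer $U\ge0$ such that $i\prec_nj$ whenever $i+U<j\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Properties (P1) and (P2) are clear. Put $a_0=0$. The two schedules agree up to time $0$. Suppose that at some time after $a_m$ both servers become free, having completed the same jobs. Then the schedules coincide from that time on. We show that, given $Z_0>t$, this happens by time $t$ with a probability that tends to one.

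(a) Let $\delta=(1-\lambda)/4$. If the busy period of job $0$ starts with job $-n$, then $Z_0=\sum_{i=1}^n(S_{-i}-A_{-i})$. Consider the event that $Z_0>t$ and this busy period contains a job $i<0$ with $S_i>\delta t$. For $0<\theta<\gamma$, its probability is at most
\[ \sum_{n\ge1}n\,e^{-\theta t}\varphi(\theta)^{n-1}E[e^{\theta S};S>\delta t]=O(e^{-(\theta+\eta\delta)t}). \]
This is $o(e^{-\gamma t})$ if $\theta$ is close enough to $\gamma$. The input from job $0$ onward is independent of $Z_0$ and obeys the law of large numbers. We may therefore assume that every job found by job $0$ has size at most $\delta t$, that $a_m\le\delta t$, and that
\begin{equation}\label{eq:lln}
2\delta t+\sum_{j\ge0,\ a_j\le t}S_j\le t.
\end{equation}

List the jobs found by job $0$: first the one in service, then the others in the order $\prec$. Let $o$ be the first job for which the remaining work $v$ ahead of it in the list exceeds $\delta t$. This job exists because $Z_0>t$, and $v\le2\delta t$. It starts at the first time $x\ge0$ with
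\[ v+\sum_{j\ge0,\ j\prec o,\ a_j\le x}S_j\le x. \]
Any such $x$ exceeds $a_m$, and beyond $a_m$ the sum is the same for both inputs. So $o$ starts at the same time in both schedules, and by \eqref{eq:lln} this time is at most $t$. In both, the jobs completed since time $0$ are the job then in service and the jobs $j\prec o$ that were waiting at time $0$ or have arrived since. Hence $\Theta_m\le t$.

(b) Let $q=3U+1$. We claim that the schedules have merged by time $x'$ if FCFS serves $q$ consecutive jobs $i+1,\ldots,i+q<0$ during an interval $[x,x']$ that contains no arrival and has $x>a_m$.

For both inputs the server works without interruption from the start of the busy period until $x'$. The work done by time $x$ equals the total size of the jobs $j\le i$ of this busy period. A job $j>i+U$ can only start once all these jobs are complete, so it does not start before $x$. Let $n$ be the latest arrival before $x$, let $o=i+2U+1$, and let $I=\{j\le n:j\prec_no\}$. The set $I$ contains all jobs $j\le i+U$, and hence every job started before $x$ in either schedule. It contains neither $o$ nor any job beyond $i+q$. From time $x$ on, both servers therefore work on $I$ until it is exhausted. This happens at the same time for both, before $x'$, which proves the claim.

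Let $\Sigma_i=S_{-1}+\dots+S_{-i}$, and fix $s$ with $P[\Sigma_q\le s]>0$. Call the block of jobs $-kq,\ldots,-(k-1)q-1$ {\it good} if
\[ t/4\le\Sigma_{(k-1)q},\qquad \Sigma_{kq}\le3t/4,\qquad \Sigma_{kq}-\Sigma_{(k-1)q}\le s. \]
Let $B_t$ be the number of good blocks. Let $\tau$ be the first $n$ with $\sum_{i=1}^n(S_{-i}-A_{-i})>t$, so that $\{Z_0>t\}=\{\tau<\infty\}$. Since $\Sigma_\tau>t$, the number $B_t$ is determined by the jobs $-1,\ldots,-\tau$.

Under a new measure $\hat P$, let the pairs $(S_{-i},A_{-i})$ be i.i.d., with their law tilted by the factor $e^{\gamma(S_{-i}-A_{-i})}$. Changing measure on each event $\{\tau=n\}$ gives
\[ P[B_t\le k,\ Z_0>t]\le e^{-\gamma t}\hat P[B_t\le k]. \]
Sizes have a finite mean under $\hat P$, so $B_t\to\infty$ $\hat P$-almost surely by the strong law. By \eqref{eq:CL}, $B_t\to\infty$ in probability given $Z_0>t$.

Given $Z_0>t$, we also have $Z_0\le5t/4$ and $a_m<t/4$ with a probability that tends to one. FCFS then serves the good blocks in the intervals $[Z_0-\Sigma_{kq},Z_0-\Sigma_{(k-1)q}]\subset(t/4,t]$. These intervals do not overlap, have length at most $s$, and are determined by the input before time $0$. Given that input, the probability that all of them contain an arrival is at most $(1-e^{-\lambda s})^{B_t}$. The claim now finishes the proof.
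\end{proof}

Every CounterBoost policy is of form (a), also when its boosts are unbounded. Every CCB policy is of form (b), because its boosts are functions of the types seen so far and take finitely many values.

\section{The Shift Theorem}\label{sec:shift}

Fix an integer $K\ge0$ and a measurable function $f$ from the types to $\{0,\ldots,K+1\}$. The set
\[ J=\{j\in\mathbb Z:j<f(L_j)\} \]
contains all jobs $j<0$ and no job $j>K$. If from time $a_0$ on the server worked only on $J$, and never had to wait for an arrival, it would finish at time
\[ F=a_0+Z_0+\sum_{j=0}^KS_j1(j\in J). \]
For $0\le j\le K$ define
\[ \xi_j=F-\sum_{i\in J\text{ served after }j}S_i\quad\text{if }j\in J,\qquad \xi_j=-\infty\quad\text{otherwise}. \]
Here ``served after'' refers to the policy under study. If $j\in J$, the server must perform the work $\xi_j-a_0$ between time $a_0$ and the departure of job $j$. Hence
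\begin{equation}\label{eq:xi}
\xi_j\le a_j+R_j.
\end{equation}

\begin{theorem}[Shift Theorem]\label{th:shift}
Consider a forgetful policy and let $i,j\in\{0,\ldots,K\}$. Let $h\ge0$ and $X\ge0$ be functions of the types and sizes of the jobs $0,\ldots,K$, with $h$ bounded. Then, as $t\to\infty$,
\[ E[h;\ \xi_j>a_i+t+X]=\sigma^{-i}E[he^{-\gamma X};\ \xi_j>a_0+t]+o(e^{-\gamma t}). \]
\end{theorem}

\begin{proof}
We may assume $h\le1$. Fix $m>K$ and redraw the arrival times strictly between $a_{-m}$ and $a_m$. Primes refer to the redrawn input. Put $a_{-m}=0$ and write
\[ T=a_m,\qquad Z=Z_{-m},\qquad \Sigma=S_{-m}+\dots+S_K,\qquad \zeta=\min(\xi_j',\,Z+\Sigma). \]
Let $\chi$ denote the types and sizes of the jobs $-m,\ldots,K$. Then $Z$, $T$ and $\chi$ are independent. Let $\Theta$ be the time from which the two schedules coincide. By (P1) and forgetfulness, $P[Z>t,\Theta>t]=o(e^{-\gamma t})$.

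\smallskip
{\it Step 1: replacing $\xi_j$ by $\zeta$.} We show that the events $\{\xi_j>a_i+t+X\}$ and $\{\zeta>a_i+t+X\}$ differ by a set of probability $o(e^{-\gamma t})$.

Both events imply $Z+\Sigma>t$, because $\xi_j\le F\le a_0+Z+\Sigma$ and $a_i\ge a_0\ge0$. Fix $s>0$. By \eqref{eq:add},
\[ P[Z+\Sigma>t,\ \Sigma>s]\le e^{-\gamma t}E[e^{\gamma\Sigma};\Sigma>s]. \]
If instead $\Sigma\le s$, then $Z>t-s$. The event $\{Z>t-s,\ \max(T,\Theta)>t-s\}$ has probability $o(e^{-\gamma t})$.

In the remaining case $Z>t-s\ge\max(T,\Theta)$. Neither server idles in $[0,T]$, so $F=F'\le Z+\Sigma$ and $\zeta=\xi_j'$. If $\xi_j$ or $\xi_j'$ exceeds $t$, then by \eqref{eq:xi} job $j$ departs after $\Theta$ in one of the schedules. It then departs at the same time in both and is followed by the same jobs, so $\xi_j=\xi'_j$. Thus the two events agree in this case.

Letting first $t$ and then $s$ tend to infinity proves the assertion. It holds in particular for $i=0$ and $X=0$, so we may replace $\xi_j$ by $\zeta$ on both sides of the theorem.

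\smallskip
{\it Step 2: comparing Erlang densities.} Let $g_n$ and $\hat g_n$ be the Erlang densities with $n$ phases and rates $\lambda$ and $\lambda+\gamma$, extended by zero to the negative axis. Then
\begin{equation}\label{eq:erlang}
g_n(y)=\sigma^{-n}e^{\gamma y}\hat g_n(y).
\end{equation}
Let $\psi(v,T,\chi)=P[\zeta>v\mid T,\chi]$. As $\zeta\le Z+\Sigma$, we have $\psi(v,T,\chi)\le e^{\gamma(\Sigma-v)}$ by \eqref{eq:CL}.

The variable $\zeta$ is a function of the redrawn input. Given $(T,\chi)$ it is therefore independent of the original arrival time $a_i$. The pair $(a_i,T-a_i)$ is independent of $\chi$ and has density $g_{m+i}(y)g_{m-i}(z)$. Substituting $(y-X,z+X)$ for $(y,z)$ and using \eqref{eq:erlang}, we obtain
\[ E[h;\zeta>a_i+t+X]=E\Big[\frac{he^{-\gamma X}}{\sigma^{m+i}}\iint e^{\gamma y}\psi(t+y,y+z,\chi)\,\hat g_{m+i}(y-X)\,g_{m-i}(z+X)\,dy\,dz\Big]. \]
In the same way, without a substitution,
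\[ \sigma^{-i}E[he^{-\gamma X};\zeta>a_0+t]=E\Big[\frac{he^{-\gamma X}}{\sigma^{m+i}}\iint e^{\gamma y}\psi(t+y,y+z,\chi)\,\hat g_m(y)\,g_m(z)\,dy\,dz\Big]. \]
The absolute difference of these two quantities is at most
\begin{equation}\label{eq:err}
e^{-\gamma t}\sigma^{-m}E[e^{\gamma\Sigma}\Delta_m(X)]=e^{-\gamma t}E[e^{\gamma(S_0+\dots+S_K)}\Delta_m(X)],
\end{equation}
where
\[ \Delta_m(x)=\iint\left|\hat g_{m+i}(y-x)g_{m-i}(z+x)-\hat g_m(y)g_m(z)\right|dy\,dz\le2. \]

Translating a unimodal density $g$ by $x$ changes it by at most $2|x|\sup g$ in $L^1$. Adding $i$ phases to one of our Erlang distributions is a random translation with mean at most $i/\lambda$. Hence
\[ \Delta_m(x)\le2(x+i/\lambda)\left(\sup\hat g_m+\sup g_{m-i}\right), \]
which tends to zero as $m\to\infty$. By dominated convergence, so does the expectation on the right of \eqref{eq:err}. The statement of the theorem does not involve $m$, so it follows by letting first $t$ and then $m$ tend to infinity.
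\end{proof}

\section{Optimality of $\gamma$-CounterBoost}\label{sec:opt}

We keep the notation $K$, $f$, $J$, $F$ and $\xi_j$ of Section \ref{sec:shift}. The probability that $F>a_0+t$ is the same for all policies. When this event occurs, some job of $J$ carries the accumulated work past the level $t$. The first lemma deals with the case where this job is one of $0,\ldots,K$, and the second with the case where it is older.

\begin{lem}\label{lem:near}
For a forgetful policy and $0\le j\le K$,
\[ P[\xi_j-S_j\le a_0+t<\xi_j]\le\sigma^jE[\alpha_L;\ j<f(L),\ R>t]+o(e^{-\gamma t}). \]
\end{lem}

\begin{proof}
The size $S_j$ cancels in $\xi_j-S_j$. By (P2), the event $\{\xi_j-S_j>a_0+t\}$ is therefore determined by the input with $S_j$ left out. Given that part of the input, the bounded variable $h=e^{\gamma S_j}1(S_j\le s)/\sigma_{L_j}$ has mean at most one. The Shift Theorem with $i=0$ and $X=S_j$ gives
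\begin{align*}
P[\xi_j-S_j>a_0+t]&\ge E[h;\ \xi_j>a_0+t+S_j]\\
&=E[1/\sigma_{L_j};\ S_j\le s,\ \xi_j>a_0+t]+o(e^{-\gamma t}).
\end{align*}
By \eqref{eq:add}, dropping the condition $S_j\le s$ changes the last expectation by at most $e^{-\gamma t}\sigma^KE[e^{\gamma S};S>s]$. As $s$ is arbitrary, subtracting from $P[\xi_j>a_0+t]$ yields
\[ P[\xi_j-S_j\le a_0+t<\xi_j]\le E[\alpha_{L_j};\ \xi_j>a_0+t]+o(e^{-\gamma t}). \]
By the Shift Theorem with $i=j$ and $X=0$, the right-hand side equals $\sigma^jE[\alpha_{L_j};\xi_j>a_j+t]+o(e^{-\gamma t})$. Finally, $\xi_j>a_j+t$ implies $j\in J$ and, by \eqref{eq:xi}, $R_j>t$.
\end{proof}

Call job $i$ {\it late} if $R_i>t$, and {\it heavy} if $V_i:=Z_i+S_i+\dots+S_{i+K}>t$.

\begin{lem}\label{lem:old}
There is a constant $\kappa$, depending only on $\lambda$ and the law of $S$, such that for every policy, every $K$ and every $t\ge0$,
\[ P[\text{job $0$ is heavy and its busy period contains a late job}]\le\kappa(K+1)P[R>t]+\kappa e^{-\gamma t}. \]
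\end{lem}

\begin{proof}
Let $\theta=\gamma/2$ and $\varphi=\varphi(\theta)<1$. By \eqref{eq:add}, $P[V_0>v]\le\sigma^{K+1}e^{-\gamma v}$. Integrating gives
\[ E[e^{\theta(V_0-t)};V_0>t]\le2\sigma^{K+1}e^{-\gamma t}. \]
If a job $i>K$ belongs to the busy period of job $0$, then
\[ V_i\le V_0+\sum_{l=K+1}^{i-1}(S_l-A_l)+S_i+\dots+S_{i+K}, \]
and the terms after $V_0$ are independent of $V_0$. By Chernoff's bound, jobs $0$ and $i$ are both heavy and share a busy period with probability at most $2\sigma^{2(K+1)}\varphi^{i-K-1}e^{-\gamma t}$. Choose an integer $\kappa_0\ge1$ with $\sigma^2\varphi^{\kappa_0-1}\le1$. The sum of these bounds over $i\ge\kappa_0(K+1)$ is at most $2e^{-\gamma t}/(1-\varphi)$.

Suppose the event in the lemma occurs and there is no such $i$. Then job $0$ is one of the last $\kappa_0(K+1)$ heavy jobs of a busy period that contains a late job. In every busy period, the number of jobs with this property is at most $\kappa_0(K+1)$ times the number of late jobs. By (P1) and the ergodic theorem, job $0$ has the property with probability at most $\kappa_0(K+1)P[R>t]$. Take $\kappa=\max(\kappa_0,2/(1-\varphi))$.
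\end{proof}

The error in Lemma \ref{lem:old} grows linearly in $K$, whereas adding a constant to $f$ makes $\Pi(f)$ grow exponentially. This is why we need no bound on overtaking.

\begin{lem}[Conservation law]\label{lem:cons}
For every forgetful policy, every bounded measurable $f$ with values in $\{0,1,\ldots\}$ and every $\epsilon>0$,
\[ \liminf_{t\to\infty}e^{\gamma t}E\left[\epsilon+\alpha_L\sigma^{f(L)};\ R>t\right]\ge(\sigma-1)\,c_Z\,\Pi(f). \]
\end{lem}

\begin{proof}
Choose $K$ with $f\le K+1$. By \eqref{eq:add}, $e^{\gamma t}P[F>a_0+t]\to c_Z\Pi(f)$.

List the jobs of $J$ that have not departed by time $a_0$ in their order of service, and add up the work that each still needs at time $a_0$. The total is $F-a_0$. If it exceeds $t$, then job $0$ is heavy, and there is a first job $j$ at which the partial sum exceeds $t$. If $j\ge0$, this partial sum is $\xi_j-a_0$, so $\xi_j-S_j\le a_0+t<\xi_j$. If $j<0$, then job $j$ is present at time $a_0$ and departs after $a_0+t$. It is then a late job in the busy period of job $0$.

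Lemmas \ref{lem:near} and \ref{lem:old}, together with $\sum_{0\le j<f}\sigma^j\le\sigma^f/(\sigma-1)$, now give
\[ c_Z\Pi(f)\le\kappa+\liminf_{t\to\infty}e^{\gamma t}E\left[\kappa(K+1)+\frac{\alpha_L\sigma^{f(L)}}{\sigma-1};\ R>t\right]. \]
Apply this to $f+k$ and $K+k$, and multiply by $(\sigma-1)\sigma^{-k}$. With $\epsilon_k=(\sigma-1)\kappa(K+k+1)\sigma^{-k}$ we get
\[ (\sigma-1)c_Z\Pi(f)\le\epsilon_k+\liminf_{t\to\infty}e^{\gamma t}E\left[\epsilon_k+\alpha_L\sigma^{f(L)};\ R>t\right]. \]
Since $\epsilon_k\to0$ as $k\to\infty$, the lemma follows.
\end{proof}

As an illustration, take two types with probabilities $p_1$ and $p_2$, and a forgetful policy whose per-type prefactors $c_1$ and $c_2$ exist and are finite. With $f(1)=k$, $f(2)=0$ and $\omega=p_1\sigma_1+p_2$, the lemma reads
\[ p_1\alpha_1\sigma^kc_1+p_2\alpha_2c_2\ge(\sigma-1)c_Z\,\omega^k. \]
The Nudge-$M$ policy has $c_1=c_Z\sigma_1(\omega/\sigma)^M$ and $c_2=c_Z\sigma_2\omega^M$ \cite{nudgeM}. These values give equality for $k=M$ and $k=M+1$, so each of these inequalities is tight.

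\begin{theorem}\label{th:main}
For an arbitrary set of types, every weight $w$ and every forgetful policy $\pi$,
\[ \liminf_{t\to\infty}e^{\gamma t}E[w(L);R_\pi>t]\ge c(w), \]
with $c(w)$ given by \eqref{eq:cw}. For the CounterBoost policy with boosts $b^w$, the limit exists and equals $c(w)$. In particular, $\gamma$-CounterBoost has prefactor $c^*$, and for every forgetful policy $\pi$
\[ \limsup_{t\to\infty}\frac{P[R_{\gamma\text{-CounterBoost}}>t]}{P[R_\pi>t]}\le1. \]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:cons} to $\min(f_u,k)$, and bound $\sigma^{\min(f_u,k)}$ by $\sigma^{f_u}$ on the left. As $k\to\infty$, $\Pi(\min(f_u,k))$ increases to $\Pi(f_u)$. So for every $u$
\[ \liminf_{t\to\infty}e^{\gamma t}E\left[\epsilon+\alpha_L\sigma^{f_u(L)};\ R_\pi>t\right]\ge(\sigma-1)c_Z\Pi(f_u). \]
Integrate with respect to $\mu$. Fatou's lemma and \eqref{eq:avg} give
\[ \liminf_{t\to\infty}e^{\gamma t}E[\epsilon+w(L);\ R_\pi>t]\ge c(w). \]
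Since $\epsilon+w\le(1+\epsilon)w$, the lower bound follows by letting $\epsilon\to0$. The CounterBoost policy with boosts $b^w$ is forgetful by Theorem \ref{th:examples}(a), so it obeys this bound. Theorem \ref{th:upper} supplies the matching upper bound.
\end{proof}

Taking $L=S$ covers known job sizes. The optimal counter boost of a job of size $z$ is then $-\log(1-e^{-\gamma z})/\log\sigma$.

With finitely many types, any boosts $b$ are of the form $b^w$ once a large constant is added to them, which leaves the policy unchanged. Every CounterBoost policy is therefore optimal for some weight. In particular, no forgetful policy can lower the prefactor of one type (of positive probability) while keeping those of all other types at most as large.

\section{Counting Departures}\label{sec:dep}

We now show that ``forgetful'' cannot be replaced by ``without a clock'' in Theorem \ref{th:main}. Assume that there are $d$ types, with probabilities $p_1,\ldots,p_d>0$ and boosts $b_1^*\ge\dots\ge b_d^*$. Let $N=\lfloor b_1^*-b_d^*\rfloor$ and assume $N\ge1$. This says precisely that $\gamma$-CounterBoost differs from FCFS.

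Call $(j,j+N)$ a {\it pair} if $L_j=\dots=L_{j+N-1}=d$ and $L_{j+N}=1$. Distinct pairs have no job in common. If $(0,N)$ is a pair, the boosted counter $N-b_1^*$ of job $N$ lies in $(-b_d^*-1,-b_d^*]$, and that of job $0$ is $-b_d^*$. Every job $i<0$ has a boosted counter of at most $-b_d^*-1$, and every remaining job has one above $-b_d^*$. The order of $\gamma$-CounterBoost is therefore
\begin{equation}\label{eq:order}
\{i:i<0\}\ \prec\ N\ \prec\ 0\ \prec\ \{i:i>0,\ i\ne N\}.
\end{equation}

\begin{definition}
For an integer $r\ge1$, the policy $\pi_r$ flags job $j$ if at least $r$ jobs depart between the arrivals of jobs $j$ and $j+1$. It uses the order of $\gamma$-CounterBoost, except that the two jobs of a pair $(j,j+N)$ exchange places if job $j$ is flagged.
\end{definition}

The flag of job $j$ is known by the time job $j+N$ arrives. So $\pi_r$ needs only the types and the order in which past arrivals and departures took place.

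We first describe what an arrival sees under FCFS. Let $Q$ be the number of waiting jobs found by job $0$, and $Y_0$ the residual size of the job in service. Both are zero if the system is empty. For $q\ge1$, the event $\{Q=q\}$ and the value of $Y_0$ on it are determined by $Z_{-q-1}$, $S_{-q-1}$ and the arrival times. We can therefore write
\[ Z_0=Y_0+Y_1+\dots+Y_Q, \]
where $Y_1,Y_2,\ldots$ are i.i.d.\ copies of $S$, independent of $(Q,Y_0)$, and $Y_1,\ldots,Y_Q$ are the sizes of the waiting jobs in order of arrival.

\begin{lem}\label{lem:fcfs}
There is a nonzero finite measure $\nu$ on $(0,\infty)$ such that for all $q\ge1$
\[ P[Q\ge q]\le\sigma^{-q},\qquad P[Q=q,\ Y_0\in dx]\ge\sigma^{-q}\nu(dx). \]
\end{lem}

\begin{proof}
We have $Q\ge q$ if and only if $Z_{-q}>a_0-a_{-q}$. By \eqref{eq:erlang},
\[ \sigma^qP[Q\ge q]=\int e^{\gamma y}P[Z>y]\,\hat g_q(y)\,dy. \]
By \eqref{eq:CL} this is at most one and tends to $c_Z$ as $q\to\infty$. Hence $\sigma^qP[Q=q]\to c_Z(1-1/\sigma)>0$. The same description of $\{Q\ge q\}$ gives
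\[ P[Q=q]=E[e^{-\lambda Z}(\lambda Z)^q/q!]=E[g_{q+1}(Z)]/\lambda>0. \]
So there is a $c>0$ with $E[g_{q+1}(Z)]\ge c\sigma^{-q}$ for all $q\ge1$.

Next, $Q=q$ if and only if $Z_{-q-1}+S_{-q-1}-(a_0-a_{-q-1})$ lies in $(0,S_{-q-1}]$, and this quantity is then $Y_0$. With $Z$ and $S$ independent, the density of $Y_0$ on $\{Q=q\}$ is thus
\[ E[g_{q+1}(Z+S-x);S\ge x]\ge E[g_{q+1}(Z)]\,E[e^{-\lambda S};S\ge x]. \]
Take $\nu(dx)=c\,E[e^{-\lambda S};S\ge x]\,dx$.
\end{proof}

\begin{theorem}\label{th:counter}
Assume that there are finitely many types and that $\gamma$-CounterBoost differs from FCFS. Then for all sufficiently large $r$
\[ \limsup_{t\to\infty}e^{\gamma t}P[R_{\pi_r}>t]<c^*. \]
\end{theorem}

\begin{proof}
{\it Step 1: comparing the schedules.} Run $\pi_r$ and $\gamma$-CounterBoost on the same input. Their orders differ only within exchanged pairs. Faced with the same waiting jobs, they choose differently only if the first two of these jobs form such a pair. By \eqref{eq:order}, both policies then serve these two jobs back to back, after which the waiting jobs agree again.

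It also follows from \eqref{eq:order} that the server turns to a pair $(0,N)$ at time $a_0+Z_0$. Let $G=a_N-a_0$. Up to a null set, jobs $0$ and $N$ are thus served in exchanged order exactly on the event
\[ \mathcal E=\{(0,N)\text{ is a pair},\ \text{job $0$ is flagged},\ G<Z_0\}. \]
On $\mathcal E$, job $0$ leaves $S_N$ earlier and job $N$ leaves $S_0$ later under $\pi_r$. Jobs outside such pairs are unaffected. By stationarity,
\begin{equation}\label{eq:diff}
P[R_{\gamma\text{-CounterBoost}}>t]-P[R_{\pi_r}>t]=\mathrm{gain}(t)-\mathrm{loss}(t),
\end{equation}
where
\begin{align*}
\mathrm{gain}(t)&=P[\mathcal E,\ Z_0+S_0\le t<Z_0+S_0+S_N],\\
\mathrm{loss}(t)&=P[\mathcal E,\ Z_0-G+S_N\le t<Z_0-G+S_0+S_N].
\end{align*}

\smallskip
{\it Step 2: relating flags to FCFS.} Under $\pi_r$ no job $j$ starts while a job $i<j-N$ waits. Number the jobs of a busy period $1,2,\ldots$, and consider a time at which FCFS has completed exactly $n$ of them. The policy $\pi_r$ has done the same amount of work. It cannot have completed all of the jobs $1,\ldots,n+1$, so it has started no job beyond $n+1+N$ and has completed at most $n+N$ jobs. If $i$ is its oldest incomplete job, it has done less work than the total size of the jobs up to $i+N$. Hence $n<i+N$, and $\pi_r$ has completed at least $i-1\ge n-N$ jobs.

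The numbers of departures under $\pi_r$ and FCFS in any interval therefore differ by at most $2N$. If $D$ counts the FCFS departures in $(a_0,a_1)$, then
\begin{equation}\label{eq:flag}
\{D\ge r+2N\}\subseteq\{\text{job $0$ is flagged}\}\subseteq\{D\ge r-2N\}.
\end{equation}

\smallskip
{\it Step 3: the loss.} Let $k=r-2N-1\ge1$. On the event defining the loss we have $A_0\le G<Z_0$ and, by \eqref{eq:flag}, $D\ge k+1$. So $Q\ge k$ and $A_0>Y_0+\dots+Y_k$. It follows that $S_0+S_N+Y_{k+1}+\dots+Y_Q>t$. Equivalently $Q\ge k+\tau$, where
\[ \tau=\min\{i\ge0:S_0+S_N+Y_{k+1}+\dots+Y_{k+i}>t\}. \]
Optional stopping of the positive martingale $\sigma^{-i}e^{\gamma(S_0+S_N+Y_{k+1}+\dots+Y_{k+i})}$ gives $E[\sigma^{-\tau}]\le\sigma^2e^{-\gamma t}$. The variables $(A_0,Y_1,\ldots,Y_k)$, $Q$ and $\tau$ are independent. With $\beta_-=E[e^{-\lambda S}]/\sigma$, Lemma \ref{lem:fcfs} yields
\begin{equation}\label{eq:loss}
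\mathrm{loss}(t)\le P[A_0>Y_1+\dots+Y_k]\,E[\sigma^{-k-\tau}]\le\sigma^2\beta_-^{\,r-2N-1}e^{-\gamma t}.
\end{equation}

\smallskip
{\it Step 4: the gain.} Now let $k=r+2N-1$. For $x>0$ put
\[ H=x+Y_1+\dots+Y_k,\qquad I_t=(t-H-S_0-S_N,\ t-H-S_0]. \]
By \eqref{eq:flag}, the event defining the gain occurs if $(0,N)$ is a pair, $Y_0=x$, $Q=k+i$ for some $i\ge0$, and
\[ A_0>H,\qquad G+S_0+S_N\le t,\qquad Y_{k+1}+\dots+Y_{k+i}\in I_t. \]

Let $\mathcal U$ be the renewal measure of the distribution $e^{\gamma v}P[S\in dv]/\sigma$, whose mean $\hat m$ is finite. Then
\[ \sum_{i\ge0}\sigma^{-i}P[Y_{k+1}+\dots+Y_{k+i}\in dv]=e^{-\gamma v}\,\mathcal U(dv), \]
and $e^{-\gamma v}\ge e^{-\gamma t}e^{\gamma H}$ on $I_t$. Let $E'$ denote expectation given that $(0,N)$ is a pair. Among the variables above, this condition affects only $S_0$ and $S_N$. Lemma \ref{lem:fcfs} gives
\[ e^{\gamma t}\mathrm{gain}(t)\ge p_d^Np_1\,\sigma^{-k}\int E'\left[e^{\gamma H}\mathcal U(I_t);\ A_0>H,\ G+S_0+S_N\le t\right]\nu(dx). \]

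Blackwell's renewal theorem \cite[Chs.~I and V]{asmussen} states that $\mathcal U((y-s,y])\to s/\hat m$ as $y\to\infty$. This holds for all $s>0$ if $S$ is non-lattice, and for all multiples $s$ of the span otherwise. In the lattice case $S_N$ is such a multiple, so in both cases $\mathcal U(I_t)\to S_N/\hat m$ almost surely. Let $\beta_+=E[e^{(\gamma-\lambda)S}]/\sigma$. Fatou's lemma and $P[A_0>H\mid H]=e^{-\lambda H}$ give
\begin{equation}\label{eq:gain}
\liminf_{t\to\infty}e^{\gamma t}\mathrm{gain}(t)\ge C\beta_+^{\,r+2N-1},\qquad C=p_d^Np_1\frac{E[S\mid L=1]}{\hat m}\int e^{(\gamma-\lambda)x}\nu(dx)>0.
\end{equation}

The constant $C$ does not depend on $r$, and $\beta_+>\beta_-$. For large $r$ we therefore have $C\beta_+^{\,r+2N-1}>\sigma^2\beta_-^{\,r-2N-1}$. The result follows from \eqref{eq:diff}, \eqref{eq:loss}, \eqref{eq:gain} and Theorem \ref{th:main}.
\end{proof}

By Theorem \ref{th:main}, $\pi_r$ is not forgetful for these $r$. Its flags carry one bit about an interarrival time all the way to the head of the queue. The improvement that our proof guarantees is exponentially small in $r$, and we make no claim that $\pi_r$ is useful in practice.

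\section{Conclusion}\label{sec:conc}

In the M/G/1 queue with class I job sizes, $\gamma$-CounterBoost is tail optimal among all non-preemptive forgetful policies, for any set of job types. This proves the conjecture of \cite{counterboost} for policies that, in the sense of Definition \ref{def:forget}, make no lasting use of arrival times. For policies that merely lack a clock, the conjecture fails whenever there are finitely many types and $\gamma$-CounterBoost differs from FCFS.

We have not determined the best prefactor among all policies without a clock. This looks harder, since the order of service then affects how much the departures reveal. It also remains open which policies that see only the current content of the queue are forgetful, and what can be gained by preemption.

\end{document}
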